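# Optimal Discretization in Overdetermined Tomographic Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density on the unit ball of $\mathbb R^d$ is to be estimated from $n$ random $k$-planes, each passing with uniform orientation through an unobserved point drawn from the density. The planes may only be counted in $r$ bins. We find the minimax mean integrated square error over Sobolev balls of order $s>0$, optimized over all measurable partitions and all estimators, to within factors independent of $n$ and $r$. For idealized three-dimensional positron emission tomography it is
$$n^{-s/(s+2)}+(n\sqrt r)^{-s/(s+3)}+r^{-2s/3}.$$
An image with $N^3$ resolvable coefficients therefore needs order $N^4$ bins if no accuracy is to be lost. This number can be divided by any factor $\rho$ up to order $N$, and the necessary and sufficient price is a factor of order $\sqrt\rho$ in the sample size. We also find the rate when the partition may be changed after each observation. The lower bounds come from an inequality of Drury for the $k$-plane transform, and the upper bounds from bins focused at different depths or directions. For nondegenerate families of curved surfaces satisfying the usual Sobolev estimates, with $s>d/2$, the critical number of bins is again determined by the dimension of the observation space.

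## 1. INTRODUCTION

In a statistical inverse problem, points $X_1,\dots,X_n$ are drawn independently from a density $f$ on a space $\mathcal B$, but are not seen. Each gives rise to an observation $Y_i$ in a second space $\mathcal D$. The $Y_i$ have density $\mathcal Pf$ with respect to a measure $\lambda$, where $\mathcal P$ is a known linear operator, and the aim is to estimate $f$. We call the problem *overdetermined* when $\mathcal D$ has larger dimension than $\mathcal B$. Throughout, $\mathcal B$ is the closed unit ball of $\mathbb R^d$, with $d\ge2$.

**Example 1. Fully three-dimensional positron emission tomography (PET).** An emission at $X\in\mathbb R^3$ produces two photons traveling along a uniformly oriented line through $X$. An idealized scanner records this line. The image has three dimensions and the space of lines has four. The resulting data arrays are large, and it is usual to compress them before reconstruction (see, e.g., Defrise et al., 1997).

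**Example 2. Random projections.** Suppose that we record a uniformly random subspace of dimension $d-k$, together with the projection of $X$ on it. This amounts to observing a uniformly oriented $k$-plane through $X$. The operator $\mathcal P$ is the $k$-plane transform, and $\mathcal D$ has dimension $(k+1)(d-k)$. Planar PET is the case $(k,d)=(1,2)$, and Example 1 is the case $(1,3)$.

**Example 3. Range data.** A sensor at a known random position measures its distance from $X$. The observation is a sphere through $X$, and $\mathcal D$ has dimension $d+1$.

### 1.1 Discretization

Suppose that $\mathcal D$ is partitioned into $r$ bins and that only the bin counts are kept. Johnstone and Silverman (1991) asked how accuracy depends jointly on the sample size and the fineness of the partition. They studied linear estimators for given partitions that match the singular value decomposition of $\mathcal P$, exactly or approximately. In each of their examples they found a critical rate of discretization, beyond which refinement brings essentially no gain. None of those examples is overdetermined.

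Their paper ends with the observation that, in planar PET, their minimax estimator uses a vanishing proportion of the coefficients supplied by the bins. This suggests treating the partition itself as something to be optimized. If an estimator needs only a certain number of coefficients, might a comparable number of well chosen bins be enough? If not, what does each saving in bins cost in observations?

### 1.2 Key Issues

We answer both questions for every $k$-plane transform, over ordinary Sobolev classes. In Example 1, a risk of order $N^{-2s}$ corresponds to resolving detail of size $1/N$. Theorem 1 shows that this risk is attainable if and only if
$$r\gtrsim N^3\qquad\text{and}\qquad n\gtrsim N^{2s+4}\max\{1,(N^4/r)^{1/2}\}.\tag{1}$$
There are thus two critical rates of discretization. Above $N^4$ bins only sampling error matters. Below $N^3$ bins no sample size is enough. Between the two, bins and observations can be exchanged according to a square root law.

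### 1.3 Singular Values and Earlier Work

Minimax rates for unbinned planar PET are due to Johnstone and Silverman (1990). The optimal discretization of inverse problems by finitely many linear functionals is treated by Mathé and Pereverzev (2001). In that setting singular values determine the answer. Binning is more restrictive, because each observation contributes to only one count, and we shall see that singular values no longer determine the answer. Clarkson (2019) studies the Fisher information lost by a given binning of list-mode data.

Binning is also a communication constraint of $\log_2r$ bits per observation. For directly observed densities, with a partition that may vary between observations, Barnes et al. (2020) and Acharya et al. (2021) obtain optimal or nearly optimal rates. Our Lemma 1(a) follows the method of Barnes et al., who bound the information in a quantized observation by variances or Orlicz norms of the score. The intermediate regime in (1) requires a particular higher moment, which we obtain from an inequality of Drury (1984). As far as we know, neither this regime nor a partition attaining it has been described before.

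Section 2 states the results for $k$-planes, and Section 3 gives two general bounds. These are applied in Sections 4 and 5. Section 6 treats curved surfaces.

## 2. RISK FUNCTIONS AND CLASSES OF DESIGNS

### 2.1 Classes of Functions and Designs

Write $e(t)=\exp(2\pi it)$ and $\hat f(\zeta)=\int f(x)e(-\zeta\cdot x)\,dx$. An unmarked norm is an $L^2$ norm. Fix $s>0$, and let $\mathcal F$ be the class of probability densities that vanish outside $\mathcal B$ and satisfy $\|f\|_{H^s(\mathbb R^d)}\le C_0$. We assume that $C_0$ is large enough for $\mathcal F$ to contain a smooth $f_0$ with $\|f_0\|_{H^s}<C_0$.

Define
$$R(n,r)=\inf_{\text{partitions}}\ \inf_{\tilde f}\ \sup_{f\in\mathcal F}E_f\|\tilde f-f\|^2 .$$
The first infimum is over all measurable partitions of $\mathcal D$ into at most $r$ bins. The second is over all estimators based on the bin labels of $Y_1,\dots,Y_n$.

In a *sequential design*, the partition applied to $Y_i$ may depend on the earlier labels and on an auxiliary random variable $U$. This variable is independent of the sample and is available to the estimator. Let $R^*(n,r)$ be the corresponding minimax risk, so that $R^*\le R$.

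The constants implied by $\lesssim$ and $\asymp$ depend only on $d,k,s,C_0$ and, in the general settings of Sections 3 and 6, on the observation model.

### 2.2 The Minimax Rates

Let $1\le k\le d-1$, and let $Y$ be the translate through $X$ of an independent, uniformly distributed $k$-dimensional subspace. Take $\mathcal D$ to be the set of $k$-planes meeting $\mathcal B$, with the suitably normalized motion-invariant measure $\lambda$. Then $Y$ has density $\mathcal Pf(y)=\int_yf$. Put
$$p=k+1,\qquad q=d-k,\qquad l=\min(p,q),\qquad m=\max(p,q).$$
Thus $\mathcal D$ has dimension $lm$, and $d=l+m-1$.

**Theorem 1.** *In the $k$-plane model, for all $n\ge1$ and $r\ge1$,*
$$R(n,r)\asymp n^{-\frac{2s}{2s+d+k}}+\big(nr^{1/m}\big)^{-\frac{2s}{2s+d+k+l}}+r^{-\frac{2s}{d}} .$$

**Theorem 2.** *In the $k$-plane model, for all $n\ge1$ and $r\ge2$,*
$$R^*(n,r)\asymp n^{-\frac{2s}{2s+d+k}}+\big(nr^{1/m}\big)^{-\frac{2s}{2s+d+k+l}}+(nr)^{-\frac{2s}{2s+2d+k}} .$$

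In Example 1 we have $l=m=2$, which gives (1). The middle term of Theorem 1 then dominates when $n^{6/(4s+9)}\ll r\ll n^{2/(s+2)}$. Since the same term occurs in Theorem 2, neither moving the bins nor choosing them adaptively improves the rate in this range.

In general, put
$$N_n=n^{1/(2s+d+k)}.\tag{2}$$
Theorem 1 says that the best rate $N_n^{-2s}$ is retained exactly when $r\gtrsim N_n^{lm}$, although only about $N_n^d$ coefficients are being estimated.

To see that singular values cannot predict this, take $(k,d)=(j,2j)$ and hold $s/d$ fixed. The $\nu$th singular value is of order $\nu^{-k/(2d)}=\nu^{-1/4}$, and the $\nu$th semi-axis of the Sobolev ellipsoid is of order $\nu^{-s/d}$. Neither order depends on $j$. Yet the critical number of bins is the number of coefficients raised to the power $(j+1)/2$.

## 3. BOUNDING THE MINIMAX RISK

In this section $\mathcal P$ is any positive linear operator taking probability densities on $\mathcal B$ to probability densities with respect to a finite nonatomic measure $\lambda$.

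### 3.1 Lower Bounds

Fix a ball $B_0$ such that $f_0$ is bounded away from zero on the concentric ball of twice the radius. Let $\chi=\Delta^d\chi^0$, where $\Delta$ is the Laplacian, $\chi^0\in C_c^\infty((0,1)^d)$ is real, and $\|\chi\|=1$. For real $N$ greater than a suitable constant $N_0\ge1$, put
$$\chi_j(x)=N^{d/2}\chi(Nx-j)$$
for those $j\in\mathbb Z^d$ whose cube $I_j=(j+(0,1)^d)/N$ lies in $B_0$. These are $J\asymp N^d$ orthonormal functions with integral zero. Call their span $\mathcal V_N$.

For each fixed $t\ge-2d$,
$$\int|\zeta|^{2t}|\hat h(\zeta)|^2d\zeta\lesssim N^{2t}\|h\|^2\qquad(h\in\mathcal V_N).\tag{3}$$
For integers $t\ge0$ this holds because the supports are disjoint. For $t=-2d$ it holds because $h=N^{-2d}\Delta^dh^0$ with $\|h^0\|\lesssim\|h\|$. Hölder's inequality gives the remaining values.

Consequently, if $\epsilon_N=cN^{-s-d/2}$ with $c$ small, then $f_\theta=f_0+\sum\theta_j\chi_j$ lies in $\mathcal F$ and satisfies $f_\theta\ge f_0/2$ whenever $\max|\theta_j|\le\epsilon_N$. Define
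$$\kappa(N,r)=\sup\ \sum_A\frac{\sum_j\big(\int_A\mathcal P\chi_j\,d\lambda\big)^2}{\int_A\mathcal Pf_0\,d\lambda},$$
where the supremum is over partitions into at most $r$ bins $A$, and $0/0=0$.

**Lemma 1.** *(a) For $N\ge N_0$,*
$$R^*(n,r)\gtrsim\min\Big\{N^{-2s},\ \frac{N^{2d}}{n\,\kappa(N,r)}\Big\}.$$
*(b) $R(n,r)\gtrsim r^{-2s/d}$.*

*Proof.* (a) Condition on $U$. The sample space is then finite, and each outcome has a probability that is polynomial in $\theta$ and is either positive throughout the parameter cube or identically zero. Given the earlier labels, the Fisher information matrix of the next label has trace at most $2\kappa$. The successive scores are martingale differences, so the total information has trace at most $2n\kappa$.

Give the $\theta_j$ independent prior densities $\epsilon_N^{-1}\cos^2(\pi\theta_j/2\epsilon_N)$ on $[-\epsilon_N,\epsilon_N]$. By the van Trees inequality (Gill and Levit, 1995), the Bayes risk for $\theta_j$ is at least $(\bar{\mathcal I}_j+\pi^2\epsilon_N^{-2})^{-1}$, where $\bar{\mathcal I}_j$ is the prior mean of the $j$th diagonal entry of the information matrix. By Bessel's inequality and convexity, the risk for $f$ is at least
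$$\frac{J^2}{2n\kappa+\pi^2J\epsilon_N^{-2}}.$$
Since $J\epsilon_N^2\asymp N^{-2s}$, this proves (a).

(b) Choose $N\asymp r^{1/d}$ with $J\ge2r$. Given a partition, intersect the cube $[-\epsilon_N,\epsilon_N]^J$ with the at most $r$ constraints $\sum_j\theta_j\int_A\mathcal P\chi_j\,d\lambda=0$. An extreme point $\theta$ of this polytope has at least $J-r$ coordinates equal to $\pm\epsilon_N$. The densities $f_\theta$ and $f_{-\theta}$ give the same law to the labels, and their squared distance is at least $2J\epsilon_N^2$. ∎

### 3.2 Upper Bounds

Call a map $T:\mathcal D\to L^2(\mathcal B)$ a *block of size $M$ and weight $H$* if
$$T(y)=\sum_{j=1}^M\phi_j(y)\psi_j,\qquad\|\psi_j\|\le1,\qquad\sup_y\sum_j|\phi_j(y)|\le H,$$
with measurable coefficients $\phi_j$. Complex values are allowed. The next lemma converts blocks into bins by unbiased random rounding, a standard device in distributed estimation (see, e.g., Gandikota et al., 2019).

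**Lemma 2.** *Let $T=\sum T_i$ be a finite or countable sum of blocks, with sizes $M_i$ and summable weights $H_i$. Put $\beta=\sup_{f\in\mathcal F}\|E_fT(Y)-f\|$.*

*(a) If $r\ge2$, then $R^*(n,r)\lesssim\beta^2+n^{-1}\{\sum H_i(1+M_i/r)^{1/2}\}^2$.*

*(b) If $r\ge1+4\sum M_i$, then $R(n,r)\lesssim\beta^2+n^{-1}(\sum H_i)^2$.*

*Proof.* Separate the positive and negative parts of the real and imaginary parts of the coefficients. After multiplying sizes by four and weights by two, we may assume that all coefficients are nonnegative.

To *round* a block at $y$, choose label $j$ with probability $\pi_j(y)=\phi_j(y)/H$, and label $0$ with the remaining probability $\pi_0(y)$. Attach the codeword $H\psi_j$ to label $j$, and the codeword $0$ to label $0$. The chosen codeword has mean $T(y)$ and norm at most $H$.

(a) Cut the terms of the $i$th block into $G_i\lesssim1+M_i/r$ groups, each with at most $r-1$ terms. For each observation independently, choose $i$ with probability $P_i\propto H_iG_i^{1/2}$, and then one of its groups uniformly. Round $T_i$, replace any label outside the group by $0$, and multiply the codeword by $G_i/P_i$. The result has mean $T(y)$ and second moment at most
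$$\sum_iG_iH_i^2/P_i=\Big(\sum_iH_iG_i^{1/2}\Big)^2.$$
The rounding can be done by comparing a uniform variable with the partial sums of the $\pi_j(y)$. Including all these random choices in $U$ gives a sequential design with $r$ bins. The average of the $n$ codewords has the asserted risk.

(b) Here $T$ is itself a block, of weight $H=\sum H_i$, whose rounding uses at most $r$ labels. It remains to remove the randomization. By Rellich's theorem $\mathcal F$ is totally bounded in $L^1$, and so is $\mathcal{PF}$. Take a finite $\varepsilon$-net of $\mathcal{PF}$.

A theorem of Dvoretzky et al. (1951) states that, given finitely many finite nonatomic measures and a finite measurable partition of unity $(\pi_j)$, there is a partition $(A_j)$ such that $1_{A_j}$ and $\pi_j$ have the same integral for each of the measures. Applying it to the net gives
$$\sum_j\Big|\int_{A_j}g\,d\lambda-\int\pi_jg\,d\lambda\Big|\le2\varepsilon\qquad(g\in\mathcal{PF}).$$
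With the bins $A_j$, the average codeword has bias at most $\beta+2\varepsilon H$ and variance at most $H^2/n$. Take $\varepsilon=n^{-1/2}$. ∎

## 4. THE INFORMATION IN A BINNED PLANE

We return to the $k$-plane model. Write points of $\mathbb R^d$ as $(t,z)\in\mathbb R^k\times\mathbb R^q$, and frequencies as $\zeta=(\tau,\xi)$. Almost every $k$-plane is a graph $z=x+Vt$, with $x\in\mathbb R^q$ and $V$ a $q\times k$ matrix. Write $x=(x_1,x')$ and $\xi=(\xi_1,\xi')$. Let $v\in\mathbb R^k$ be the first row of $V$, and let $V'$ be the matrix of the other $q-1$ rows.

On any set of graphs with bounded slope, the invariant measure is comparable to $dx\,dV$, and the integral over the plane is comparable in modulus to the integral with respect to $dt$.

### 4.1 Three Moment Bounds

We use the following inequality of Drury (1984) and Christ (1984); see also Drouot (2014). For $1\le j\le d-1$, the $j$-plane transform $\mathcal P_j$ satisfies
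$$\|\mathcal P_jG\|_{L^{d+1}}\lesssim\|G\|_{L^{(d+1)/(j+1)}(\mathbb R^d)},$$
where the left side uses the invariant measure on all $j$-planes.

For $G$ supported in a fixed bounded set we also have $\|\mathcal P_jG\|_\infty\lesssim\|G\|_\infty$. Take $j=m-1$ and interpolate with parameter $(d+1)/(2m)\le1$. This gives, for such $G$,
$$\|\mathcal P_{m-1}G\|_{L^{2m}}\lesssim\|G\|.\tag{4}$$

**Proposition 1.** *If $h\in\mathcal V_N$ and $\|h\|=1$, then*
$$\|\mathcal Ph\|_{L^\infty}^2\lesssim N^q,\qquad\|\mathcal Ph\|_{L^{2m}}^2\lesssim N^{q-l},\qquad\|\mathcal Ph\|_{L^2}^2\lesssim N^{-k}.$$

*Proof.* A plane meets $O(N^k)$ of the cubes $I_j$, and $|\mathcal P\chi_j|\lesssim N^{d/2-k}$. The first bound follows by the Cauchy–Schwarz inequality. The projection-slice theorem gives $\|\mathcal Ph\|^2=c\int|\zeta|^{-k}|\hat h|^2$, so the third follows from (3).

If $p\ge q$, then $k=m-1$ and $q=l$, and the second bound is (4). Suppose that $q>p$, so that $m=q$ and $l=p$. We shall express $\mathcal Ph$ through $(q-1)$-plane transforms of other functions.

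By choosing a largest minor, every plane in $\mathcal D$ can be written as a graph over some coordinate $k$-plane with $(x,V)$ bounded. It is therefore enough to bound, in $L^{2q}$ of a bounded set, the function
$$\int h(t,x+Vt)\,dt=\int\hat h(-V^T\xi,\xi)\,e(\xi\cdot x)\,d\xi .$$
Split the last integral into $q$ parts, according to which $|\xi_i|$ is largest. By symmetry we need only consider $i=1$. Substitute $\xi=\rho(1,\eta)$, with $\rho\in\mathbb R$ and $\eta\in[-1,1]^{q-1}$. This part becomes
$$\int_{[-1,1]^{q-1}}G\big(\eta,\ x_1+\eta\cdot x',\ v+V'^T\eta\big)\,d\eta,\tag{5}$$
where, for $\alpha\in\mathbb R$ and $b\in\mathbb R^k$,
$$G(\eta,\alpha,b)=\int\hat h(-\rho b,\rho,\rho\eta)\,e(\rho\alpha)\,|\rho|^{q-1}d\rho .$$

Set $G=0$ when $\eta\notin[-1,1]^{q-1}$. Then $G$ is a function of $d$ variables, and (5) is its integral over a graph of dimension $q-1$ whose intercepts and slopes are precisely the entries of $(x,V)$. Since these are bounded, only the values of $G$ on a fixed bounded set are involved. By (4), the required norm of (5) is $O(\|G\|)$.

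Apply Plancherel's theorem in $\alpha$, and then substitute $\zeta=(-\rho b,\rho,\rho\eta)$, which has Jacobian $|\rho|^{d-1}$. As $2q-2-(d-1)=q-p>0$, we obtain
$$\|G\|^2\le\int|\zeta|^{q-p}|\hat h(\zeta)|^2d\zeta\lesssim N^{q-l}$$
by (3). ∎

### 4.2 The Lower Bounds in Theorems 1 and 2

Let $\mathcal D_0$ be the set of planes meeting $B_0$. Every $\mathcal P\chi_j$ vanishes off $\mathcal D_0$, and $\mathcal Pf_0\gtrsim1$ on $\mathcal D_0$. For $2\le Q\le\infty$, let $c_Q$ be the supremum of $\|\mathcal Ph\|_{L^Q}^2$ over unit vectors $h\in\mathcal V_N$. For any bin $A$, Hölder's inequality gives
$$\sum_j\Big(\int_A\mathcal P\chi_j\,d\lambda\Big)^2=\sup_h\Big(\int_{A\cap\mathcal D_0}\mathcal Ph\,d\lambda\Big)^2\le c_Q\,\lambda(A\cap\mathcal D_0)^{2-2/Q}.$$
Divide by $\int_A\mathcal Pf_0\,d\lambda\gtrsim\lambda(A\cap\mathcal D_0)$ and sum over the bins. By concavity, $\sum_A\lambda(A\cap\mathcal D_0)^{1-2/Q}\lesssim r^{2/Q}$. Taking $Q=\infty$, $2m$ and $2$, we find
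$$\kappa(N,r)\lesssim\min\{N^q,\ N^{q-l}r^{1/m},\ N^{-k}r\}.$$

Note that $2d-q=d+k$. Now apply Lemma 1(a) with $N$ equal to $N_0$ times each of
$$n^{\frac1{2s+d+k}},\qquad\big(nr^{1/m}\big)^{\frac1{2s+d+k+l}},\qquad(nr)^{\frac1{2s+2d+k}}.\tag{6}$$
This proves the lower bound in Theorem 2. Together with $R\ge R^*$ and Lemma 1(b), it proves the lower bound in Theorem 1.

## 5. CONSTRUCTION OF THE BINS

The construction is easiest to picture in Example 1. To see detail of size $1/L$, an ordinary grid records all four coordinates of a line to accuracy $1/L$. Suppose instead that a bin collects the lines passing within $1/L$ of a common point, with directions agreeing only to within $a/L$. This saves a factor $a^2$ in bins. Such a bundle remains in focus along a fraction $1/a$ of its length, so a factor $a$ is lost in information. Because the data are overdetermined, different sets of directions can be focused at different depths, and together they can cover the whole image.

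Two ingredients have precedents. Levin et al. (2009) design a camera lens whose subapertures are focused at different depths. The simplification of an oscillatory kernel on a product of suitably matched boxes, used in Proposition 2, underlies butterfly algorithms (Candès et al., 2009).

### 5.1 A Family of Inversion Formulas

Let $\mu_0$ be smooth, with values in $[0,1]$, equal to $1$ on $[-1,1]^d$ and vanishing outside $[-2,2]^d$. Write $\mu_0(\zeta/2)-\mu_0(\zeta)$ as a sum of $2d$ smooth functions $\mu$, each supported in a set $\{|\zeta|_\infty\le4,\ \pm\zeta_i\ge\frac12\}$.

Let $L$ range over all integer powers of two, including negative powers. Let $f_{L,\mu}$ have Fourier transform $\mu(\zeta/L)\hat f(\zeta)$. If $N\ge1$ is a power of two, the multipliers telescope and
$$\Big\|f-\sum_{L\le N}\sum_\mu f_{L,\mu}\Big\|\lesssim N^{-s}\qquad(f\in\mathcal F).\tag{7}$$

Fix $L$ and $\mu$. After permuting and reflecting coordinates, we may suppose that $\xi_1\ge\frac12$ on the support of $\mu$. The Fourier transform of $f_{L,\mu}$ in $z$ alone is
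$$F(t,\xi)=\int\mu(\tau/L,\xi/L)\,\hat f(\tau,\xi)\,e(\tau\cdot t)\,d\tau .$$
Put $\eta=\xi'/\xi_1$ and
$$\Omega=\{(t,\xi):|t|_\infty\le1,\ L/2\le\xi_1\le4L,\ |\eta|_\infty\le8\}.$$
Fourier inversion in $\xi$, followed by restriction to $\mathcal B$, is a contraction from $L^2(\Omega)$ to $L^2(\mathcal B)$. It takes $F$ to the restriction of $f_{L,\mu}$. We may therefore construct our blocks in $L^2(\Omega)$.

The slope $V$ of the observed plane is independent of $X$ and has a positive continuous density $\varpi$. Since $X$ lies on the plane,
$$E\{e(-\xi\cdot x)\mid V\}=\hat f(-V^T\xi,\xi).$$
For $y=(x,V)$ define
$$K_y(t,\xi)=\varpi(V)^{-1}\,\xi_1^k\,\mu(-V^T\xi/L,\xi/L)\,e\big(-\xi\cdot(x+Vt)\big).$$
For fixed $V'$, substitute $\tau=-\xi_1v-V'^T\xi'$ in the integral over $v$. This shows that, for every measurable $C\subset[0,1]^{k(q-1)}$,
$$E\{1(V'\in C)\,K_Y\}=|C|\,F.\tag{8}$$
Thus any set of values of $V'$ with positive volume yields an inversion formula. When $q=1$ the variables $V'$, $x'$ and $\eta$ are absent, and we take $|C|=1$.

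If $V'$ lies in the unit cube, the support of $\mu$ forces $K_y=0$ unless $v$ is bounded. Because $y$ meets $\mathcal B$, we may then assume that $x$, $V$ and $1/\varpi(V)$ are all bounded.

### 5.2 Tiles and Caps

Fix $\gamma\in[0,1]$; no constant below depends on $\gamma$ or $L$. Put
$$\bar L=\max(L,1),\qquad a=\lfloor\bar L^\gamma\rfloor,\qquad W=\lceil\bar L/a\rceil .$$
Let $(a_1,a_2)=(a,1)$ if $q\ge p$, and $(a_1,a_2)=(1,a)$ if $q<p$.

Cut the range of $t$ into $a_1^k$ equal cubes, and the range of $\eta$ into $a_2^{q-1}$ equal cubes. This divides $\Omega$ into $\Pi=a^{l-1}$ *tiles* $\Omega_b$, each of volume $\asymp L^q/\Pi$. Cut the unit cube of values of $V'$ into $W^{k(q-1)}=W^{(l-1)(m-1)}$ cubes of side $1/W$, which we call *caps*.

Finally, define
$$M_L=\bar L^{\,lm-\gamma m(l-1)},\qquad H_L=L^{(d+k)/2}\,\bar L^{\gamma(l-1)/2}.$$
Since $(l-1)(m-1)+d=lm$, we have
$$(\text{number of caps})\cdot\bar L^d/\Pi\asymp M_L,\qquad H_L\asymp L^{(d+k)/2}\Pi^{1/2}.\tag{9}$$
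For $N\ge1$ we also have
$$H_N^2=N^{d+k+l}M_N^{-1/m}.\tag{10}$$

**Proposition 2.** *Fix $\Lambda>0$, on which the implied constants may depend. Put $w_0=1$ and $w_i=(2^iW)^{-\Lambda}$ for $i\ge1$. There is a partition of $\mathbb Z^d$ into shells $S_0,S_1,\dots$, with $\#S_i\lesssim2^{di}\bar L^d/\Pi$, having the following property. For each tile $\Omega_b$ and cap $C$ there are unit vectors $\psi_\nu\in L^2(\Omega)$ such that, for all $y\in\mathcal D$ with $V'\in C$,*
$$1_{\Omega_b}K_y=\sum_{\nu\in\mathbb Z^d}\phi_\nu(y)\psi_\nu,\qquad\sum_{\nu\in S_i}|\phi_\nu(y)|\lesssim w_iH_L/\Pi .$$

*Proof.* Let $t_b$ and $\eta_b$ be the centers of the cubes defining the tile. Let $V_C'$ be the center of the cap, and put $Z=V'-V_C'$. Introduce coordinates $u=(u_0,u_1,u_2)\in\mathbb R\times\mathbb R^k\times\mathbb R^{q-1}$ by
$$u_0=\xi_1/L,\qquad u_1=a_1u_0(t-t_b),\qquad u_2=a_2u_0(\eta-\eta_b).$$
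On the tile, $\frac12\le u_0\le4$ and $|u|_\infty\le32$. Direct substitution gives
$$\xi\cdot(x+Vt)=\xi'\cdot V_C't+\omega\cdot u+\frac La\,\frac{u_2\cdot Zu_1}{u_0},\tag{11}$$
where $\omega=(\omega_0,\omega_1,\omega_2)$ is given by
$$\omega_0=L(x_1+v\cdot t_b+\eta_b\cdot x'+\eta_b\cdot Zt_b),\qquad\omega_1=\frac L{a_1}(v+Z^T\eta_b),\qquad\omega_2=\frac L{a_2}(x'+Zt_b).$$
The first term on the right of (11) does not depend on $y$. In the last term, the entries of $LZ/a$ are at most $1$ in modulus, by the choice of $W$.

Let $\vartheta$ be a fixed smooth function, compactly supported in $\{u_0>\frac14\}\cap(-50,50)^d$, and equal to $1$ where $\frac12\le u_0\le4$ and $|u|_\infty\le32$. Put
$$\xi(u)=(u_0,\ u_0\eta_b+u_2/a_2).$$
This equals $\xi/L$ and is linear in $u$ with bounded coefficients. Hence the function
$$A_y(u)=\vartheta(u)\,\varpi(V)^{-1}u_0^k\,\mu\big(-V^T\xi(u),\xi(u)\big)\,e\Big(-\frac La\frac{u_2\cdot Zu_1}{u_0}\Big)$$
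has derivatives of each order bounded uniformly in all the parameters. On the cube $[-50,50]^d$, expand
$$A_y(u)\,e(-\omega\cdot u)=\sum_\nu c_\nu(y)\,e(-\nu\cdot u/100).$$
Integration by parts gives
$$|c_\nu(y)|\lesssim(1+|\nu-100\omega|)^{-\Lambda-d}.\tag{12}$$
By (11), the required expansion holds with
$$\psi_\nu=|\Omega_b|^{-1/2}\,1_{\Omega_b}\,e\big(-\xi'\cdot V_C't-\nu\cdot u/100\big),\qquad\phi_\nu=L^k|\Omega_b|^{1/2}c_\nu .$$
Here $L^k|\Omega_b|^{1/2}\asymp H_L/\Pi$ by (9).

For a suitable constant $C_1\ge1$, the vector $100\omega$ lies in the centered box $\Xi$ with half-sides $C_1\bar L$, $C_1\bar L/a_1$ and $C_1\bar L/a_2$ in the three groups of coordinates. This box has volume $\asymp\bar L^d/\Pi$, and every half-side is at least $W/2$. Let $S_0$ be the set of lattice points in $2\Xi$, and let $S_i$ be the set of those in $2^{i+1}\Xi\setminus2^i\Xi$. These sets have the stated sizes. For $i\ge1$, the distance from $S_i$ to $\Xi$ is $\gtrsim2^iW$. Summing (12) over each shell completes the proof. ∎

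### 5.3 The Upper Bound in Theorem 2

Use (8) with $C$ equal to the whole unit cube. For each tile and each shell $S_i$, collect the terms of Proposition 2 over all caps. Each $y$ belongs to at most one cap. By (9), we therefore obtain a block of size $O(2^{di}M_L)$ and weight $O(w_iH_L/\Pi)$.

Sum these blocks over the $\Pi$ tiles, over $i$ and $\mu$, and over $L\le N$. By (7) and (8), the bias is $O(N^{-s})$. Take $\Lambda=d$, and note that $M_L\le M_N$ and $\sum_{L\le N}H_L\lesssim H_N$. Lemma 2(a) and (10) give
$$R^*(n,r)\lesssim N^{-2s}+n^{-1}N^{d+k+l}M_N^{-1/m}(1+M_N/r).$$

As $\gamma$ runs over $[0,1]$, $M_N$ takes every value in $[N^m,N^{lm}]$. Choose the value nearest to $r$. The three cases $r>N^{lm}$, $N^m\le r\le N^{lm}$ and $r<N^m$ give, respectively, the last three terms in
$$R^*(n,r)\lesssim N^{-2s}+\frac{N^{d+k}}n+\frac{N^{d+k+l}}{nr^{1/m}}+\frac{N^{2d+k}}{nr}.$$
Let $N$ be the largest power of two not exceeding any of the numbers (6). Each term is then at most $N^{-2s}$. This completes the proof of Theorem 2. ∎

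### 5.4 The Upper Bound in Theorem 1

A fixed partition cannot select a tile afresh for each observation. Instead, we let the cap select the tile.

Restrict $\gamma$ to $[0,1-1/m]$. Then $W\ge\bar L^{1/m}$ and $W^{m-1}\ge a$, so there are at least as many caps as tiles. Distribute the caps among the tiles as evenly as possible. The union $C_b$ of the caps given to $\Omega_b$ has volume at least $1/(2\Pi)$. By (8), the map
$$y\mapsto\sum_b|C_b|^{-1}\,1(V'\in C_b)\,1_{\Omega_b}K_y$$
has expectation exactly $F$ on $\Omega$. Each cap is now paired with a single tile. By Proposition 2 and (9), the terms belonging to $S_i$ form one block, of size $O(2^{di}M_L)$ and weight $O(w_iH_L)$.

We must keep only finitely many blocks. Put $\delta=\min\{1/m,\ d/(d+2s)\}$, and retain those with
$$N^{-2s/d}\le L\le N\qquad\text{and}\qquad2^i\le(N/L)^\delta .$$
The blocks with $L<N^{-2s/d}$ have total weight $\lesssim\sum_{L<N^{-2s/d}}L^{d/2}\lesssim N^{-s}$. Every other discarded block with $L\le N$ has $i\ge1$ and
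$$2^iW\ge(N/L)^\delta\bar L^{1/m}\ge N^\delta .$$
These blocks have total weight $O(H_NN^{-\delta\Lambda})$, which is $O(N^{-s})$ for a sufficiently large fixed $\Lambda$. The bias of the retained sum is therefore still $O(N^{-s})$, and its total weight is $O(H_N)$.

Its total size is $\lesssim\sum_L(N/L)^{\delta d}M_L$, summed over the retained $L$. The restriction on $\gamma$ makes the exponent in $M_L$ at least $d$. Thus $M_L\le(L/N)^dM_N$ for $1\le L\le N$, and since $\delta<1$ these terms contribute $O(M_N)$. The terms with $L<1$ contribute $O(N^{\delta(d+2s)})$, and $N^{\delta(d+2s)}\le N^d\le M_N$.

By Lemma 2(b) and (10), there is consequently a constant $C_2$ such that
$$R(n,r)\lesssim N^{-2s}+n^{-1}N^{d+k+l}M_N^{-1/m}\qquad\text{whenever }r\ge C_2M_N.\tag{13}$$
Here $M_N$ may be given any value in $[N^d,N^{lm}]$.

If $r<C_2$, the zero estimator attains the bound in Theorem 1. Otherwise, let $N$ be the largest power of two not exceeding $(r/C_2)^{1/d}$ or either of the first two numbers in (6). Choose $M_N=\min(r/C_2,N^{lm})$. The right side of (13) is then $O(N^{-2s})$, which completes the proof of Theorem 1. ∎

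## 6. CURVED SURFACES

The exponent in the intermediate regime was obtained from the geometry of planes. The location of the upper critical rate is more general, and can be found without any inversion formula.

### 6.1 Assumptions

Let $\mathcal D$ be a compact connected Riemannian manifold of dimension $D\ge1$, possibly with boundary, with volume measure $\lambda$. Suppose that the observations have density $\mathcal Pf(y)=\int f\,d\sigma_y$. Let $1\le k\le d-1$ and $q=d-k$. We use the following conditions.

(i) The $\sigma_y$ are finite measures on $\mathcal B$, weakly continuous in $y$. They give mass $O(\varepsilon^k)$ to every ball of radius $\varepsilon$, uniformly in $y$.

(ii) There is a smooth vector-valued function $\Phi$ on $\mathcal B\times\mathcal D$ such that $\Phi(\cdot,y)=0$ $\sigma_y$-almost everywhere. For every $y'\ne y$, and every nonzero tangent vector $v$ at $y$, the functions $\Phi(\cdot,y')$ and $\partial_v\Phi(\cdot,y)$ are nonzero $\sigma_y$-almost everywhere.

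(iii) For $h\in H^s$ supported in $\mathcal B$, we have $\|\mathcal Ph\|\asymp\|h\|_{H^{-k/2}}$ and $\|\mathcal Ph\|_{H^1(\mathcal D)}\lesssim\|h\|_{H^{1-k/2}}$.

Condition (ii) says that any change of parameter, finite or infinitesimal, moves almost all of the surface. It holds for the spheres of Example 3 with $\Phi=|x-c|^2-\rho^2$, where $c$ is the center and $\rho>0$ the radius. Indeed, the relevant differences and derivatives are nonzero affine functions of $x$. Condition (iii) is the usual pair of Sobolev estimates for a Radon transform; for lines and hyperplanes see Natterer (1986, Section II.5).

### 6.2 The Critical Rate

**Theorem 3.** *Let $N_n$ be defined by (2).*

*(a) Under (i) and (ii), if $n\to\infty$ and $r=o(N_n^D)$, then $N_n^{2s}R^*(n,r)\to\infty$.*

*(b) Under (i) and (iii), with $s>d/2$, we have $R(n,r)\asymp N_n^{-2s}$ for all $r\ge N_n^D$.*

*Proof.* (a) Put
$$\omega(\varepsilon)=\sup_{y\ne y'}\sigma_y\{x:|\Phi(x,y')|\le\varepsilon\operatorname{dist}(y,y')\}.$$
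We first show that $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. If not, there are $y_i\ne y_i'$ and $\varepsilon_i\to0$ for which the measure is at least some $c>0$. Along a subsequence, $y_i\to y$, $y_i'\to y'$, and
$$\frac{\Phi(\cdot,y_i')-\Phi(\cdot,y_i)}{\operatorname{dist}(y_i,y_i')}\to\Psi\quad\text{uniformly}.$$
The limit is a difference quotient if $y'\ne y$, and a derivative in a nonzero direction if $y'=y$. In either case $\sigma_y\{\Psi=0\}=0$ by (ii). But weak convergence gives $\sigma_y\{|\Psi|\le\varepsilon\}\ge c$ for every $\varepsilon>0$, a contradiction.

Now put $\alpha(y)=\sigma_y(B_0)$, so that $\alpha\lesssim\mathcal Pf_0$, and let
$$\Gamma(y,y')=\sum_j|\mathcal P\chi_j(y)\,\mathcal P\chi_j(y')|.$$
By (i), $|\mathcal P\chi_j(y)|\lesssim N^{d/2}\sigma_y(I_j)\lesssim N^{d/2-k}$. If $\mathcal P\chi_j(y')\ne0$, then $I_j$ contains a zero of $\Phi(\cdot,y')$, and so $|\Phi(\cdot,y')|\le C_3/N$ on $I_j$. Therefore
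$$\Gamma(y,y')\lesssim N^q\min\Big\{\alpha(y),\ \alpha(y'),\ \omega\Big(\frac{C_3}{N\operatorname{dist}(y,y')}\Big)\Big\}.\tag{14}$$

Fix $\varepsilon>0$ and $T>0$. Divide the pairs $(y,y')$ in a bin $A$ into three classes: those at distance at most $T/N$, the remaining pairs with $\alpha(y')\ge\varepsilon$, and the rest. By (14),
$$\int_A\int_A\Gamma\ \lesssim\ N^q\Big(\int_A\alpha\,d\lambda\Big)\Big[(T/N)^D+\varepsilon^{-1}\omega(C_3/T)\lambda(A)+\lambda(A\cap\{0<\alpha<\varepsilon\})\Big].$$
The left side bounds the numerator for $A$ in the definition of $\kappa$. Summing over the bins gives
$$N^{-q}\kappa(N,r)\lesssim r(T/N)^D+\varepsilon^{-1}\omega(C_3/T)+\lambda\{0<\alpha<\varepsilon\}.$$
Choose first $\varepsilon$ small and then $T$ large. It follows that $\kappa(N,r)=o(N^q)$ whenever $r=o(N^D)$.

For fixed $K$, Lemma 1(a) with $N=N_n/K$ now gives $\liminf N_n^{2s}R^*(n,r)\gtrsim K^{2s}$. Since $K$ is arbitrary, (a) follows.

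(b) The bound $\Gamma\lesssim N^q\alpha(y)$ uses only (i). It gives $\kappa\lesssim N^q$ for every $r$, and Lemma 1(a) then gives the lower bound.

The upper bound is an argument of classical type (compare Natterer, 1986, and Mathé and Pereverzev, 2001). Write $N=N_n$, which we may assume to be large. Regular subdivision of a triangulation gives at most $N^D$ bins whose averaging operator $\mathcal Q$ satisfies $\|g-\mathcal Qg\|\lesssim N^{-1}\|g\|_{H^1}$. For $h\in\mathcal F-\mathcal F$, condition (iii) yields
$$\|h\|_{H^{-k/2}}\lesssim\|\mathcal{QP}h\|+N^{-1}\|h\|_{H^{1-k/2}}.$$
Interpolate the last norm between $H^{-k/2}$ and $H^s$, and apply Young's inequality. This gives $\|h\|_{H^{-k/2}}\lesssim\|\mathcal{QP}h\|+N^{-s-k/2}$. Splitting $\hat h$ at frequency $N$, we obtain
$$\|h\|\lesssim N^{k/2}\|\mathcal{QP}h\|+N^{-s}.\tag{15}$$

Truncated Fourier series on a larger cube, multiplied by a smooth cutoff, approximate $\mathcal F$ in $H^{-k/2}$ to within $O(N^{-s-k/2})$ from a space of dimension $O(N^d)$. By orthogonal projection we may take this space to lie in the closed span of $\mathcal F$, to which $\mathcal P$ extends by (iii). Hence $\mathcal{QPF}$ is within $O(N^{-s-k/2})$ of a space of step functions of dimension $O(N^d)$.

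Project the histogram on that space, and call the result $\tilde g$. The densities $\mathcal Pf$ are uniformly bounded because $s>d/2$, so
$$E\|\tilde g-\mathcal{QP}f\|^2\lesssim N^d/n+N^{-2s-k}.$$
Choose $\tilde f\in\mathcal F$ to minimize $\|\tilde g-\mathcal{QP}\tilde f\|$. By the triangle inequality and (15), its risk is $O(N^{d+k}/n+N^{-2s})=O(N^{-2s})$. ∎

Several questions remain. Our results give orders of magnitude and not constants. The partitions of Section 5 depend on $n$ and $s$, and their bins are not required to correspond to pairs of physical detectors. They are most naturally realized by random rounding of recorded events, although the lower bounds apply to bins of every kind. For curved surfaces we have located the critical number of bins, but have not found the rate at which bins can be exchanged for observations below it.

## REFERENCES

Acharya, J., Canonne, C. L., Singh, A. V., and Tyagi, H. (2021), Optimal rates for nonparametric density estimation under communication constraints, arXiv:2107.10078.

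Barnes, L. P., Han, Y., and Özgür, A. (2020), Lower bounds for learning distributions under communication constraints via Fisher information, *J. Mach. Learn. Res.* **21**; arXiv:1902.02890.

Candès, E., Demanet, L., and Ying, L. (2009), A fast butterfly algorithm for the computation of Fourier integral operators, *Multiscale Model. Simul.* **7**, 1727–1750.

Christ, M. (1984), Estimates for the $k$-plane transform, *Indiana Univ. Math. J.* **33**, 891–910.

Clarkson, E. (2019), Quantifying the loss of information from binning list-mode data, arXiv:1902.04606.

Defrise, M., Kinahan, P. E., Townsend, D. W., Michel, C., Sibomana, M., and Newport, D. F. (1997), Exact and approximate rebinning algorithms for 3-D PET data, *IEEE Trans. Med. Imaging* **16**, 145–158.

Drouot, A. (2014), Sharp constant for a $k$-plane transform inequality, *Anal. PDE* **7**, 1237–1252.

Drury, S. W. (1984), Generalizations of Riesz potentials and $L^p$ estimates for certain $k$-plane transforms, *Illinois J. Math.* **28**, 495–512.

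Dvoretzky, A., Wald, A., and Wolfowitz, J. (1951), Relations among certain ranges of vector measures, *Pacific J. Math.* **1**, 59–74.

Gandikota, V., Kane, D., Maity, R. K., and Mazumdar, A. (2019), vqSGD: Vector quantized stochastic gradient descent, arXiv:1911.07971.

Gill, R. D., and Levit, B. Y. (1995), Applications of the van Trees inequality: A Bayesian Cramér–Rao bound, *Bernoulli* **1**, 59–79.

Johnstone, I. M., and Silverman, B. W. (1990), Speed of estimation in positron emission tomography and related inverse problems, *Ann. Statist.* **18**, 251–280.

Johnstone, I. M., and Silverman, B. W. (1991), Discretization effects in statistical inverse problems, *J. Complexity* **7**, 1–34.

Levin, A., Hasinoff, S. W., Green, P., Durand, F., and Freeman, W. T. (2009), 4D frequency analysis of computational cameras for depth of field extension, *ACM Trans. Graphics* **28**(3).

Mathé, P., and Pereverzev, S. V. (2001), Optimal discretization of inverse problems in Hilbert scales. Regularization and self-regularization of projection methods, *SIAM J. Numer. Anal.* **38**, 1999–2021.

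Natterer, F. (1986), *The Mathematics of Computerized Tomography*, Teubner, Stuttgart, and Wiley, Chichester.
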